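# On the Number of Sensors Needed for Joint Reconstruction of State and Injection Attacks in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many memoryless sensors a discrete-time nonlinear plant needs when up to $q_1$ actuators and $q_2$ sensors receive arbitrary injected signals. The output functions may be designed freely, and the estimator must work for every known input. If the attack-free plant has an observer with $\nu$ outputs, then $\nu+4q_1+2q_2$ sensors suffice for a bank of unknown input observers (UIOs) and for exact recovery of the attacks. This number is optimal in the worst case. For an open set of fully actuated plants of sufficiently high dimension, no smaller set of continuous, piecewise $C^1$ sensors admits any convergent estimator. An attacked actuator can therefore cost four sensors, against two in a linear plant. With linear sensors, the worst case over fully actuated $n$-dimensional contractions with Lipschitz constant $\gamma$ is $(\gamma^2+o(1))n$ sensors, for fixed $q_1\ge1$ and $q_2$.

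## I. Introduction

A control system that communicates over a network may have its commands and its measurements altered by an adversary. Estimators that withstand such attacks rely on redundant measurements, and every measurement has a cost. It is therefore important to know how much redundancy is necessary.

For linear systems this is well understood. In [2], it is shown that almost every linear system with $n_y$ sensors tolerates any total number of attacked actuators and sensors below $n_y/2$. In [3], reconstruction under $q_1$ actuator attacks and $q_2$ sensor attacks is characterized by strong observability with any $2q_1$ inputs unknown and any $2q_2$ outputs removed. A corresponding bank of UIOs is built in [4]. For nonlinear systems, estimators under sensor attacks are given in [5], [6]. In [1], Yang, Murguia, Lv, Nešić and Huang treat actuator and sensor attacks together. They obtain a convergent estimator provided that a UIO exists for every choice of $2q_1$ unknown inputs and $n_y-2q_2$ outputs.

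These nonlinear results take the redundancy as a hypothesis. Genericity theorems [7], [8] do count outputs, but they concern attack-free plants and typical output functions. With known inputs, [8] requires more outputs than inputs.

In this paper, we ask how many sensors are needed for the hypothesis of [1] when the output functions are chosen as well as possible. We also ask whether some other estimator could use fewer. Throughout, sensors are memoryless functions of the state, and convergence is required for every known input. Suppose that the attack-free plant has an observer with $\nu$ outputs; for a contraction, $\nu=0$. We prove the following.

1. With $\nu+4q_1+2q_2$ explicit sensors, the bank of partial UIOs exists, whatever the numbers of states and actuators (Theorem 2).
2. This number cannot be lowered. For an open set of fully actuated plants of sufficiently high dimension, every smaller set of continuous, piecewise $C^1$ sensors fails, even for noncausal estimators (Theorem 3). This is the main result. Linear plants need at most $\max\{\nu,1\}+2q_1+2q_2$ sensors when their $\nu$ outputs are linear.
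3. Nonlinear sensors are essential. For fully actuated contractions with Lipschitz constant $\gamma$, the worst-case number of linear sensors is $\gamma^2n+O(q_1\sqrt{n\ln n})+2q_2$ (Theorem 4).

Several ingredients are standard. These are the Vandermonde codes [9], the splitting of one difference into two attacks [2], [3], and the linear UIO construction [10]. The observation that a low-rank projection nearly annihilates some coordinate vectors is the one used by Cohen, Dahmen and DeVore [11] against $\ell_2$ instance optimality. The new step in the lower bound is a plant that closes such nearly invisible differences into an exactly invisible orbit of period two, even though the sensors are chosen after the plant.

Section II treats state estimation with complete UIOs, with partial UIOs, and with linear sensors. Section III treats reconstruction and isolation of the attacks, and Section IV concludes.

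*Notations:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\mathbb B$ for the open unit ball, $\operatorname{Lip}$ for the Lipschitz constant, and $\dagger$ for the pseudoinverse. For an index set $J$, the vector $v_J$ stacks the entries of $v$ indexed by $J$; for outputs we write $y^J$ and $h^J$. The space of vectors supported on $J$ is $\mathbb R^J$, and $P_J$ is the orthogonal projection onto it. A matrix is *MDS* if all its square submatrices of maximal size are invertible; Vandermonde matrices give examples of every size. For a map $\phi$, put
$$\Delta\phi(z,\xi):=\phi(z+\xi/2)-\phi(z-\xi/2).$$
This is odd in $\xi$, and it equals $D\phi(z)\xi$ when $\phi$ is a polynomial of degree at most two. We use the Borsuk–Ulam theorem [12] in the following form: a continuous odd map from a sphere centered at the origin of $\mathbb R^{j+1}$ to $\mathbb R^j$ has a zero.

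## II. Estimation

The model is that of [1]:
$$x^+=f(x)+B(u+a_u),\qquad y=h(x)+a_y. \tag{1}$$
Here $x\in\mathbb R^n$, $y\in\mathbb R^{n_y}$, the input $u\in\mathbb R^{n_u}$ is known, and $B$ has full column rank. The pair $(f,B)$ is given, and the sensor map $h$ is to be designed. Fix integers $q_1\ge1$ and $q_2\ge0$.

**Assumption 1.** There are unknown sets $W_u,W_y$ with $\operatorname{card}(W_u)\le q_1$ and $\operatorname{card}(W_y)\le q_2$ such that $\operatorname{supp}(a_u(k))\subseteq W_u$ and $\operatorname{supp}(a_y(k))\subseteq W_y$ for all $k\ge0$.

We call $h$ *secure* if some map from entire records $(u,y)$ to sequences $\hat x$ achieves $\hat x(k)-x(k)\to0$ for every $x(0)$, every $u$, and all attacks satisfying Assumption 1. No causality or regularity is required of this map.

A *partial UIO* for a pair of index sets $(J_u,J_s)$ is a system
$$\hat x^+=f_{J_{us}}\big(\hat x,u,y^{J_s},(y^{J_s})^+\big) \tag{2}$$
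whose error $e=\hat x-x$ satisfies $|e(k)|\le\beta(|e(0)|,k)$, for a fixed $\mathcal{KL}$-function $\beta$, whenever $a_u$ is supported on $J_u$ and $a_y$ vanishes on $J_s$. It is *complete* if $J_u$ contains all actuators. We say that $h$ *admits a bank* if such an observer exists whenever
$$\operatorname{card}(J_u)\le2q_1,\qquad \operatorname{card}(J_s)\ge n_y-2q_2. \tag{3}$$
By [1, Theorems 1 and 2], a sensor map with $n_y>2q_2$ that admits a bank is secure. Our upper bounds construct banks, and our lower bounds exclude security.

The lower bounds need some regularity of $h$, because $2q_2+1$ copies of an injection $\mathbb R^n\to\mathbb R$ are always secure. We call $h$ *regular* if it is continuous on $\mathbb R^n$ and $C^1$ on a dense open set. This includes all continuous, piecewise $C^1$ maps.

**Assumption 2.** There are $h_0:\mathbb R^n\to\mathbb R^\nu$, a map $F$, and a $\mathcal{KL}$-function $\beta$ such that
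$$x^+=f(x)+Bv,\qquad \hat x^+=F\big(\hat x,v,h_0(x),h_0(x^+)\big)$$
imply $|e(k)|\le\beta(|e(0)|,k)$ for every input sequence $v$.

Assumption 2 holds, with $F=g(\hat x)+\Psi(h_0(x))+Bv$, when
$$f=g+\Psi\circ h_0,\qquad \operatorname{Lip}(g)\le\gamma<1. \tag{4}$$
For $\nu=0$, condition (4) says that $f$ is a contraction.

**Lemma 1.** *Let $x$ and $x'$ solve $x^+=f(x)+Bv$ with inputs $v$ and $v'$. Suppose that, for a pair satisfying (3) and all $k$,*
$$\operatorname{supp}(v(k)-v'(k))\subseteq J_u,\qquad h^{J_s}(x(k))=h^{J_s}(x'(k)).$$
*Then $x$ and $x'$ are trajectories of (1) with the same record $(u,y)$, under attacks that satisfy Assumption 1 and use disjoint sets of actuators. If $x(k)-x'(k)\not\to0$, then $h$ is not secure.*

***Proof:*** Split $J_u$ into disjoint sets $W,W'$ of size at most $q_1$, and put $u=v-P_W(v-v')$. Then $v-u$ is supported on $W$ and $v'-u$ on $W'$. Split the complement of $J_s$ into disjoint sets $U,U'$ of size at most $q_2$, and put $y=h(x)-P_U(h(x)-h(x'))$. Then $y-h(x)$ is supported on $U$ and $y-h(x')$ on $U'$. A single estimate can approach both trajectories only if their difference tends to zero. ∎

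When $B=I$, every sequence of states is a solution for some input. In this case, a *hidden cycle* is a periodic sequence $(z_k,\xi_k)$, with the $\xi_k$ not all zero, such that for one pair satisfying (3) and all $k$,
$$\Delta h^{J_s}(z_k,\xi_k)=0,\qquad \xi_{k+1}-\Delta f(z_k,\xi_k)\in\mathbb R^{J_u}. \tag{5}$$
Lemma 1, applied to the sequences $z_k\pm\xi_k/2$, shows that a sensor map with a hidden cycle is not secure.

### A. Complete Unknown Input Observers

We begin with the case in which all actuators are treated as unknown. For plants of the form (4), nonlinearity then costs nothing.

**Theorem 1.** *Let $f$ satisfy (4). There is a sensor map with $n_y=\nu+n_u+2q_2$ that has a complete UIO for every $J_s$ with $\operatorname{card}(J_s)\ge n_y-2q_2$. If $2q_1\ge n_u$, there is a linear plant of the form (4) for which no continuous sensor map with fewer outputs is secure.*

***Proof:*** Let $h(x)=G\,(h_0(x),B^\top x)$, where $G$ is an $n_y\times(\nu+n_u)$ MDS matrix. Any $n_y-2q_2$ unattacked outputs determine $h_0(x)$ and $Px$, where $P=BB^\dagger$. The observer
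$$\hat x^+=(I-P)\big(g(\hat x)+\Psi(h_0(x))\big)+Px^+$$
thus has the form (2). It gives $e^+=(I-P)(g(\hat x)-g(x))$, so $|e^+|\le\gamma|e|$.

For the converse, take $x=(x_1,x_2)\in\mathbb R^{n_u}\times\mathbb R^\nu$ with $x_1^+=v$ and $x_2^+=x_2$. Every state is an equilibrium for some constant input. If $n_y<\nu+n_u+2q_2$, choose $J_s$ with $\max\{n_y-2q_2,0\}<n$ elements. By the Borsuk–Ulam theorem, $h^{J_s}$ takes the same value at two distinct states. Lemma 1 applies to these two equilibria. ∎

### B. Partial Unknown Input Observers

When only a few actuators are attacked, one wants a count that does not depend on $n_u$. We obtain it by measuring the same short checksum of $x$ and of $f(x)$. The discrepancy between the two at consecutive times depends only on the applied input.

Put $m=\min\{2q_1,n_u\}$ and $n_y=\nu+2m+2q_2$. Let $M_0\in\mathbb R^{m\times n_u}$ and $G\in\mathbb R^{n_y\times(\nu+2m)}$ be MDS, let $M=M_0B^\dagger$, and define
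$$h(x)=G\begin{bmatrix}h_0(x)\\ Mx\\ Mf(x)\end{bmatrix}. \tag{6}$$

**Theorem 2.** *Under Assumption 2, the sensor map (6) admits a bank. It has at most $\nu+4q_1+2q_2$ outputs and is as smooth as $f$ and $h_0$.*

***Proof:*** Let $(J_u,J_s)$ satisfy (3). The rows of $G$ indexed by $J_s$ form a matrix of full column rank. Hence the unattacked outputs $y^{J_s}$ and $(y^{J_s})^+$ determine $h_0(x)$, $h_0(x^+)$, $Mf(x)$ and $Mx^+$ through fixed linear maps. Since $MB=M_0$,
$$Mx^+-Mf(x)-M_0u=M_0a_u. \tag{7}$$
The columns of $M_0$ indexed by $J_u$ are independent, so (7) determines any $a_u$ supported on $J_u$. Feeding $v=u+a_u$, $h_0(x)$ and $h_0(x^+)$ to the observer of Assumption 2 gives a partial UIO. ∎

We now show that paying for both checksums is unavoidable. The idea is the following. With far fewer sensors than states, there is a location where differences in certain $\nu+2q_1$ coordinates can be hidden by a very small correction. The plant carries such a difference to the next step, where the attacks add $2q_1$ more degrees of freedom. Fewer than $\nu+4q_1$ readings cannot see all of them. The known input then places the two trajectories where the plant reproduces the original difference outside the attacked coordinates, and the process repeats.

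Let $B=I$ and $\gamma\in(0,1)$. Set
$$\alpha=\frac\gamma3,\quad \varepsilon=\frac{\alpha^3}{30},\quad d=\nu+2q_1,\quad p=\nu+4q_1-1,\quad N=\Big\lceil\frac{dp}{\varepsilon^2}\Big\rceil,$$
and assume
$$n\ge n_0:=2N+(p+\nu)(p+1). \tag{8}$$
Thus $n_0=O((\nu+q_1)^2\gamma^{-6})$. Let $S$ be the permutation matrix that exchanges coordinates $i$ and $N+i$ for $1\le i\le N$. Let $\Theta(x)$ be the $(p+\nu)\times(p+1)$ matrix filled, in a fixed order, with coordinates $2N+1,\dots,n_0$ of $x$.

A *pattern* $(J,K,E)$ consists of disjoint sets $J,K\subset\{1,\dots,N\}$ of sizes $2q_1$ and $\nu$, and a matrix $E\in\mathbb R^{n\times(p+\nu)}$ with orthonormal columns. For a pattern, put
$$L=J\cup K,\qquad V=J\cup(N+L),\qquad T=\alpha^{-1}P_KS.$$
The set $V$ has $p+1$ elements, so we may define
$$Q(x)=\alpha E\,\Theta(x)\,x_V+Tx. \tag{9}$$

**Assumption 3.** The map $f$ has the following two properties.

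(a) For some $c_0$, the map $x\mapsto f(c_0+x)-\alpha Sx$ is $\varepsilon$-Lipschitz on $\mathbb B$.

(b) For every pattern there is a point $c$ such that $x\mapsto f(c+x)-Q(x)$ is $\varepsilon$-Lipschitz on $\mathbb B$.

**Lemma 2.** *Let $H:\mathbb R^n\to\mathbb R^p$ be $C^1$ on a nonempty open set $O$. There are a point $z_0\in O$, a map $\bar H$ formed by $r\le p$ components of $H$, an $r$-dimensional subspace $R$ with orthogonal projection $\Pi$, and $\tau\in(0,1/4]$ with the following property. For $|\xi|\le2\tau$, the points $z_0\pm\xi/2$ lie in $O$, and*
$$\Delta\bar H(z_0,\xi)=0\ \Longrightarrow\ \Delta H(z_0,\xi)=0\ \text{ and }\ |\Pi\xi|\le\varepsilon|\xi|. \tag{10}$$

***Proof:*** Choose $z_0$ where the rank of $DH$ attains its maximum $r$ over $O$. Let $\bar H$ consist of $r$ components with independent gradients at $z_0$, and let $R$ be the span of these gradients. Complete $\bar H$ to a coordinate system on a coordinate box around $z_0$. By maximality of $r$, the derivatives of $H$ in the remaining coordinates vanish. So $H$ is a function of $\bar H$ on this box, which gives the first conclusion for small $\tau$.

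The second conclusion follows from $\Delta\bar H(z_0,\xi)=D\bar H(z_0)\Pi\xi+o(|\xi|)$ and the injectivity of $D\bar H(z_0)$ on $R$. ∎

**Lemma 3.** *Under Assumption 3, every regular $h$ with $n_y<\nu+4q_1+2q_2$ has a hidden cycle of period two.*

***Proof:*** Choose $J_s$ with $\max\{n_y-2q_2,0\}\le p$ elements. Let $H$ be $h^{J_s}$, padded with zeros to $p$ components. By regularity, $H$ is $C^1$ on a nonempty open subset $O$ of $c_0+\mathbb B$. Apply Lemma 2.

*Step 1: the pattern.* The diagonal entries of $\Pi$ are nonnegative and sum to $r\le p$. Let $L$ index the $d$ smallest of the first $N$ of them. Then
$$\|\Pi P_L\|^2\le\sum_{i\in L}\Pi_{ii}\le\frac{dp}{N}\le\varepsilon^2. \tag{11}$$
Split $L$ into sets $J$ and $K$ of sizes $2q_1$ and $\nu$. Choose $E$ so that its range contains $R+\mathbb R^K$, a space of dimension at most $p+\nu$. Take $c$ from Assumption 3(b), and put $\phi(x)=f(c+x)-Q(x)$.

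*Step 2: an odd map.* Consider the sphere
$$|s|^2+|t|^2+|\omega|^2+|\pi|^2=\tau^2,\qquad (s,t,\omega,\pi)\in\mathbb R^L\times\mathbb R^J\times R\times\mathbb R^n.$$
Its ambient space has dimension $d+2q_1+r+n=p+r+n+1$. On this sphere, define
$$\begin{aligned}\xi_0&=s+\omega+\pi,&\qquad \xi_1&=\Delta f(z_0,\xi_0)+t,\\ \chi&=(\xi_1)_V,& w&=E^\top(P_Ks+\omega-T\xi_1).\end{aligned}$$
Let $z$ be the vector supported on the coordinates $2N+1,\dots,n_0$ for which
$$\Theta(z)=\operatorname{sat}\left(\frac{w\chi^\top}{\alpha\max\{|\chi|,\alpha\tau/2\}^2}\right), \tag{12}$$
where $\operatorname{sat}$ is the radial retraction onto the Frobenius ball of radius $1/2$. Put $z_1=c+z$.

We have $|\xi_0|\le2\tau$, so Assumption 3(a) gives
$$|\Delta f(z_0,\xi_0)-\alpha S\xi_0|\le2\varepsilon\tau. \tag{13}$$
Hence $|\xi_1|\le2(\alpha+\varepsilon)\tau+\tau\le2\tau$, and the points $z\pm\xi_1/2$ lie in $\mathbb B$.

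The functions $\xi_0,\xi_1,\chi,w$ are continuous and odd on the sphere, and $z$ is continuous and even. Therefore
$$\Big(\Delta\bar H(z_0,\xi_0),\ \ \pi-\Delta\phi(z,\xi_1),\ \ \Delta H(z_1,\xi_1)\Big)\in\mathbb R^{r+n+p} \tag{14}$$
is continuous and odd. By the Borsuk–Ulam theorem it has a zero, which we now fix.

*Step 3: the truncations in (12) are inactive.* The second component of (14) gives $|\pi|\le\varepsilon|\xi_1|\le2\varepsilon\tau$. Since $\omega=\Pi\xi_0-\Pi s-\Pi\pi$, (10) and (11) give $|\omega|\le5\varepsilon\tau$. It follows that
$$|s|^2+|t|^2\ge(1-29\varepsilon^2)\tau^2\ge(3\tau/4)^2.$$
By (13) and $\alpha<1/3$,
$$|\xi_1-(\alpha Ss+t)|\le7\alpha\varepsilon\tau+2\varepsilon\tau\le5\varepsilon\tau. \tag{15}$$
The vectors $Ss$ and $t$ have disjoint supports, both contained in $V$. Thus
$$|\chi|\ge\tfrac34\alpha\tau-5\varepsilon\tau\ge\tfrac12\alpha\tau.$$
Next, $T(\alpha Ss+t)=P_Ks$ and $\|T\|\le1/\alpha$, so (15) yields
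$$|w|\le5\varepsilon\tau+5\varepsilon\tau/\alpha\le7\varepsilon\tau/\alpha.$$
The maximum in (12) therefore equals $|\chi|$, and the argument of $\operatorname{sat}$ has Frobenius norm
$$\frac{|w|}{\alpha|\chi|}\le\frac{14\varepsilon}{\alpha^3}<\frac12.$$
We conclude that $\alpha\Theta(z)\chi=w$, and also that $\xi_1\ne0$.

*Step 4: the cycle closes.* Since $Q$ is quadratic and $z_V=0$,
$$\Delta Q(z,\xi_1)=\alpha E\,\Theta(z)\chi+T\xi_1=Ew+T\xi_1.$$
The vector $P_Ks+\omega-T\xi_1$ lies in $R+\mathbb R^K$, hence in the range of $E$, so it equals $Ew$. Using $\Delta\phi(z,\xi_1)=\pi$, we obtain
$$\Delta f(z_1,\xi_1)=P_Ks+\omega+\pi=\xi_0-P_Js.$$
Thus both $\xi_0-\Delta f(z_1,\xi_1)=P_Js$ and $\xi_1-\Delta f(z_0,\xi_0)=t$ lie in $\mathbb R^J$. By (10) and (14), $\Delta H(z_0,\xi_0)=\Delta H(z_1,\xi_1)=0$. Alternating between the two pairs gives (5) with $J_u=J$. ∎

It remains to build plants that satisfy both (4) and Assumption 3.

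**Lemma 4.** *Let $g_i:\mathbb R^n\to\mathbb R^n$ be at most countably many smooth maps with $g_i(0)=0$ and $\|Dg_i(x)\|\le\ell$ for $|x|\le2$. Let the points $c_i$ be at mutual distances greater than $10$. There is a smooth $g$ with $\operatorname{Lip}(g)\le\ell$ that vanishes outside the balls $c_i+5\mathbb B$ and satisfies $g(c_i+x)=g_i(x)$ for $|x|\le1$.*

***Proof:*** Choose a smooth $\rho:[0,\infty)\to[0,2]$ with $|\rho'|\le1$, $\rho(t)=t$ for $t\le1$, and $\rho(t)=0$ for $t\ge5$. Put $\psi(x)=\rho(|x|)x/|x|$, with $\psi(0)=0$. The singular values of $D\psi(x)$ are $|\rho'(|x|)|$ and $\rho(|x|)/|x|$, both at most one. Take $g(x)=\sum_ig_i(\psi(x-c_i))$, a locally finite sum with disjoint supports. ∎

**Theorem 3.** *Let $\nu\ge0$, $\gamma\in(0,1)$, $B=I$ and $n\ge n_0$. There is a smooth map $f_*$ such that every $f$ with $\operatorname{Lip}(f-f_*)\le\varepsilon/2$ has the following properties.*

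*(i) It has the form (4), with smooth $h_0:\mathbb R^n\to\mathbb R^\nu$ and $\Psi$.*

*(ii) No regular sensor map with $n_y<\nu+4q_1+2q_2$ is secure.*

*If such an $f$ is $C^1$, the least number of outputs of a secure regular sensor map is exactly $\nu+4q_1+2q_2$.*

***Proof:*** By compactness, there are finitely many patterns $(J_i,K_i,E_i)$, $i\ge1$, such that every pattern $(J,K,E)$ has $J=J_i$, $K=K_i$ and $\|E-E_i\|\le\varepsilon/2$ for some $i$. Let $V_i,T_i,Q_i$ be the associated objects.

Since $\Theta(x)$ and $x_V$ use disjoint coordinates, the Cauchy–Schwarz inequality gives
$$\big\|D\big(\Theta(x)x_V\big)\big\|\le|x|. \tag{16}$$
Apply Lemma 4 with $\ell=2\alpha$ to $g_0(x)=\alpha Sx$ and $g_i(x)=\alpha E_i\Theta(x)x_{V_i}$. Call the result $g_*$. If $\nu=0$, put $f_*=g_*$.

If $\nu\ge1$, choose points $\zeta_i\in\mathbb R^\nu$ at mutual distances greater than $3$. Choose a smooth $h_0$ that vanishes on $c_0+\mathbb B$ and satisfies
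$$h_0(c_i+x)=\zeta_i+(Sx)_{K_i},\qquad |x|\le1,\ i\ge1.$$
Choose a smooth $\Psi$ such that, for $|\zeta|\le1$, the value $\Psi(\zeta_i+\zeta)$ is the vector of $\mathbb R^{K_i}$ whose entries on $K_i$ are $\zeta/\alpha$. Both maps are prescribed on finitely many disjoint closed balls, so both exist. Put $f_*=g_*+\Psi\circ h_0$.

In either case, $f_*(c_0+x)-\alpha Sx$ is constant on $\mathbb B$, and $f_*(c_i+x)=Q_i(x)$ on $\mathbb B$. By (16), replacing $E_i$ by $E$ changes $Q_i$ by a map that is $\varepsilon/2$-Lipschitz on $\mathbb B$. Hence every $f$ in the statement satisfies Assumption 3, and (ii) follows from Lemmas 3 and 1.

Property (i) holds with $g=g_*+f-f_*$, because $2\alpha+\varepsilon/2<\gamma$. The last assertion follows from (ii) and Theorem 2. ∎

Among contractions, this behavior is typical in the following topological sense.

**Corollary 1.** *Let $\nu=0$, $B=I$ and $n\ge n_0$. Consider the $C^1$ maps with $\operatorname{Lip}(f)\le\gamma$, with the topology of $C^1$ convergence on compact sets. On an open dense subset of them, the least number of outputs of a secure regular sensor map is $4q_1+2q_2$.*

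***Proof:*** Take the maps $f$ such that, for some translation $c$, we have $\|Df(c+x)-Df_*(x)\|<\varepsilon/2$ on the closed unit balls around the finitely many $c_i$. They form an open set and satisfy Assumption 3, so Lemma 3 and Theorem 2 give the count.

For density, let $f$ be given and take $\psi$ from the proof of Lemma 4. The map $x\mapsto f(\lambda\psi(x/\lambda))$ is $\gamma$-Lipschitz, equals $f$ for $|x|\le\lambda$, and is constant for $|x|\ge5\lambda$. Add to it a translate of the compactly supported map $f_*$, with all the translated balls $c_i+5\mathbb B$ placed in $|x|>5\lambda$. The result lies in our set and tends to $f$ as $\lambda\to\infty$. ∎

### C. An Application: Linear Sensors

The examples of [1] have Lipschitz dynamics and linear sensors $h(x)=Cx$. For comparison, we first record the count for linear plants, which follows from standard arguments [2], [10]. Its hypothesis holds whenever $A$ is detectable from $\nu$ linear outputs. Below, $b_{J_u}$ consists of the columns of $B$ indexed by $J_u$.

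**Proposition 1.** *Let $f(x)=Ax$, and let every eigenvalue of $A$ with $|\lambda|\ge1$ have geometric multiplicity at most $\nu$. Some linear sensor map with $\max\{\nu,1\}+2q_1+2q_2$ outputs admits a bank.*

***Proof:*** Put $r=\max\{\nu,1\}+2q_1$. Let $Z\subseteq\mathbb C^n$ be the union, over $\operatorname{card}(J_u)\le2q_1$ and $|\lambda|\ge1$, of the complex subspaces $\operatorname{Im}b_{J_u}$ and $\{x:(\lambda I-A)x\in\operatorname{Im}b_{J_u}\}$. The finitely many eigenvalues contribute subspaces of dimension at most $\nu+2q_1$. The other values of $\lambda$ contribute rational images of $2q_1+1$ parameters. So the Zariski closure of $Z$ is a cone of dimension at most $r$. Outside a proper algebraic set, the complex $r\times n$ matrices $C_0$ therefore satisfy $\ker C_0\cap Z=\{0\}$. In particular, some real $C_0$ does.

Let $C=GC_0$, with $G$ an $(r+2q_2)\times r$ MDS matrix. Any $r$ unattacked outputs determine $C_0x$. For $b=b_{J_u}$, the matrix $C_0b$ has full column rank. Put $H=b(C_0b)^\dagger$ and $\Gamma=I-HC_0$. Then $\Gamma b=0$, and
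$$x^+=\Gamma(Ax+Bu)+HC_0x^+.$$
If $\Gamma Ax=\lambda x$ with $|\lambda|\ge1$, then $x\in Z$. Hence $(\Gamma A,C_0)$ is detectable, and a Luenberger observer for the last equation is a partial UIO. ∎

For nonlinear plants, no bound independent of $n$ is possible with linear sensors.

**Theorem 4.** *Let $B=I$, $n\ge2$ and $\gamma\in(0,1)$.*

*(i) There is a smooth $f$ with $\operatorname{Lip}(f)\le\gamma$ for which no linear sensor map with $n_y<\gamma^2n+2q_2$ is secure.*

*(ii) There is one linear sensor map, with*
$$n_y\le\gamma^2n+(6q_1+3)\sqrt{n\ln n}+2q_2,$$
*that admits a bank for every $f$ with $\operatorname{Lip}(f)\le\gamma$.*

***Proof:*** (i) Let $\Omega=\{(\xi,\eta):|\xi|=1,\ |\eta|<\gamma\}$. For $(\bar\xi,\bar\eta)\in\Omega$, put
$$g(x)=(\bar\xi^\top x)(\bar\eta+\mu x),\qquad \mu=(\gamma-|\bar\eta|)/4.$$
Then $\|Dg(x)\|\le\gamma$ for $|x|\le2$, and $\Delta g(0,\bar\xi)=\bar\eta$. The derivative of $\Delta g(z,\bar\xi)$ in $z$ is the invertible matrix $\mu(I+\bar\xi\bar\xi^\top)$. By the implicit function theorem, $\Delta g(z,\xi)=\eta$ has a solution with $|z|<1/2$ for all $(\xi,\eta)$ near $(\bar\xi,\bar\eta)$. Countably many such neighborhoods cover $\Omega$. Lemma 4 gives a smooth $\gamma$-Lipschitz $f$ such that $\Delta f(z,\xi)=\eta$ is solvable for every $(\xi,\eta)\in\Omega$.

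Let $n_y<\gamma^2n+2q_2$, and choose $J_s$ with $\max\{n_y-2q_2,0\}$ elements. The orthogonal projection $\Pi$ onto the row space of $C^{J_s}$ has trace below $\gamma^2n$, so $\Pi_{ii}<\gamma^2$ for some $i$. Let $\xi$ be the normalized $i$-th column of $I-\Pi$, and let $\eta=\xi-P_{\{i\}}\xi$. Then $C^{J_s}\xi=0$ and $|\eta|^2=\Pi_{ii}<\gamma^2$. Choose $z$ with $\Delta f(z,\xi)=\eta$. The constant sequence $(z,\xi)$ is a hidden cycle with $J_u=\{i\}$.

(ii) Put $\theta=3\sqrt{(\ln n)/n}$ and $\mu=\gamma^2+2q_1\theta$. We first find an orthogonal projection $\Pi$ of rank at most $(\mu+\theta)n$, and $\lambda\in(\gamma^2,1]$, such that
$$|\Pi a|^2\ge\lambda|a|^2\quad\text{whenever }\operatorname{card}(\operatorname{supp}a)\le2q_1. \tag{17}$$
If $\mu\ge1$, take $\Pi=I$. Otherwise, take an orthogonal matrix with entries bounded by $\sqrt{2/n}$, such as the discrete Hartley matrix. Keep each row independently with probability $\mu$, and let $\Pi$ project onto the span of the kept rows.

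Then $\Pi$ has mean $\mu I$, and each entry is a sum of $n$ independent terms with ranges of length at most $2/n$. By Hoeffding's inequality [13], some entry of $\Pi-\mu I$ has modulus at least $\theta$ with probability at most $2n^2e^{-n\theta^2/2}<1$. Fix an outcome where this does not happen. The trace gives the rank bound, and Gershgorin's theorem gives (17).

Let the rows of $C_0$ be a basis of the range of $\Pi$, and let $C=GC_0$, where $G$ is MDS with $2q_2$ more rows than columns. Any $n_y-2q_2$ unattacked outputs determine $\Pi x$. For $b=b_{J_u}$, use the observer
$$\hat x^+=f(\hat x)+u+\big(I+(I-\Pi)b(\Pi b)^\dagger\big)\,\Pi\big(x^+-f(\hat x)-u\big).$$
With $\eta=f(\hat x)-f(x)$, the attack cancels and
$$e^+=(I-\Pi)\eta-(I-\Pi)b(\Pi b)^\dagger\Pi\eta.$$
By (17) and the Cauchy–Schwarz inequality,
$$|e^+|\le|(I-\Pi)\eta|+\sqrt{\frac{1-\lambda}{\lambda}}\,|\Pi\eta|\le\frac{|\eta|}{\sqrt\lambda}\le\frac{\gamma}{\sqrt\lambda}\,|e|.$$
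Since $\gamma<\sqrt\lambda$, this is a partial UIO. ∎

**Example 1.** Let $n=1000$, $B=I$, $\gamma=0.9$ and $q_1=q_2=1$. Every linear contraction is secured by five linear sensors. The contraction of Theorem 4(i) needs at least $812$ linear sensors. Yet, like every contraction, it is secured by the six sensors
$$h_j(x)=\sum_{i=1}^n(1+ij)\big(x_i+j^2f_i(x)\big),\qquad j=1,\dots,6.$$
These are (6), with columns $(1,i)^\top$ in $M_0$ and rows $(1,j,j^2,j^3)$ in $G$.

## III. Isolation of Attacks

In [1], the attacks are computed from the state estimate and are recovered asymptotically. The sensors (6) recover them exactly, without a state estimate. For this task the block $h_0$ may be omitted.

**Theorem 5.** *(i) Let $f$ be arbitrary, and use (6) with $\nu=0$, so that $n_y\le4q_1+2q_2$. Suppose that at each time at most $q_1$ entries of $a_u$ and $q_2$ entries of $a_y$ are nonzero. Then $y(k)$ determines $a_y(k)$, and $(u(k),y(k),y(k+1))$ determines $a_u(k)$, for every $k\ge0$.*

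*(ii) Let $f$ be a plant from Theorem 3 with $\nu=0$, and let $h$ be regular with $n_y<4q_1+2q_2$. No map of the record $(u,y)$ reconstructs $a_u$ asymptotically for all initial states, inputs and attacks satisfying Assumption 1. Nor does any such map always identify the actuators that carry a nonzero attack.*

***Proof:*** (i) Two candidates for $a_y(k)$ differ by a vector in the range of $G$ with at most $2q_2$ nonzero entries. This vector is zero because $G$ is MDS. Hence $y(k)$ determines $a_y(k)$, $Mx(k)$ and $Mf(x(k))$, and (7) gives $M_0a_u(k)$. Two candidates for $a_u(k)$ differ by a vector in $\ker M_0$ with at most $m$ nonzero entries, which is again zero.

(ii) Lemmas 3 and 1 give two distinct periodic trajectories with the same record. Their actuator attacks $a_u$ and $a_u'$ are periodic and use disjoint sets of actuators. If $a_u=a_u'$, contraction would force the trajectories to converge to each other, which is impossible. So $a_u-a_u'$ does not tend to zero. The two sets of actuators carrying a nonzero attack are disjoint and not both empty, so they differ. ∎

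**Example 2.** In Example 1, an attack of value $a\ne0$ on actuator $i$ makes (7) equal to $(a,ia)^\top$. The first entry is the attack, and the ratio of the entries is the index of the actuator. This holds from the first step, for attacks of any size, and even if the attacked actuator and sensor change at every step.

## IV. Conclusion

We have determined the worst-case number of freely designed memoryless sensors for secure estimation of a nonlinear plant under arbitrary known inputs. If the attack-free plant has an observer with $\nu$ outputs, a bank of partial UIOs exists with $\nu+4q_1+2q_2$ sensors. For an open set of fully actuated plants of high dimension, no estimator succeeds with fewer regular sensors. In this worst-case sense, the bank of [1] wastes no sensors. Restricting to linear sensors can raise the count to a fixed fraction of the state dimension.

The lower bound uses the absence of memory in the sensors. Sensors able to report $M(x(k)-f(x(k-1)))$ would need only one of the two checksums in (6). We do not know whether Theorem 3 extends to sensors that are merely continuous, or the smallest dimension in which it holds.
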